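# Private Recommendations That Others Can See: Regret Bounds for Lipschitz Contextual Bandits with Returning Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recommended item can betray the context of the user who receives it. We study recommenders whose entire sequence of displayed items is $\varepsilon$-differentially private in each user's data, for a fixed $\varepsilon$. Such a recommender cannot in general approach the best item for every context, so we measure regret against the best private recommender that knows the environment. There are $N$ users with i.i.d. contexts, each visiting once in each of $n$ sessions, and $T=Nn$. The learner is trusted. Mean rewards are Lipschitz in a $d_c$-dimensional context and a $d_i$-dimensional item, and $d=d_c+d_i$.

For $n\le N^{1/(d+2)}$ we prove that the minimax regret is $\tilde\Theta(nN^{(d+1)/(d+2)})$, so repeat visits do not improve the average regret. For $N^{1/(d+2)}\le n\le N^{3/d}$ and $\max\{d_c,d_i\}\ge2$ it is $\tilde\Theta(T^{(d+2)/(d+3)})$, the non-private rate with one extra dimension. For a fixed finite item set we determine the regret up to logarithms for all $N$ and $n$. If one item is released halfway through the sessions, the regret can be linear. The lower bounds show that a nearly optimal private recommender can be unable to revise what it has revealed about a user. The upper bound for frequent visits pays for learning with privacy budget that an uncertain recommendation leaves unused.

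**Index Terms**—Recommender system, differential privacy, online learning, contextual bandits, user-level privacy, minimax regret.

## 1 Introduction

### 1.1 Motivation

Zhou, Wang, Guo, Gong and Zheng [1] consider a recommender system with Lipschitz rewards, a large item space and a trusted third party (TTP). One of their attackers watches the item recommended to a user and infers her context, such as her income or location. They want differential privacy (DP) against this attacker together with vanishing average regret.

If regret is measured against the best item for each context, these two goals conflict. Two contexts with opposite tastes must receive similar distributions of items forever, which forces linear regret [2]. In particular, the privacy and regret theorems of [1] cannot both hold on every instance when the first is read as protection from this attacker. Most subsequent theory exempts a user's own recommendation from the privacy guarantee. That removes the attacker from the model, although a platform or advertiser often does see the displayed item [3].

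The linear loss is also paid by a recommender that knows the environment perfectly, so it says nothing about learning. We therefore ask how quickly a private learner can approach the best private recommender.

The answer depends on whether users return. A returning user has one privacy budget for all her visits. If the system spends it early, it personalizes with a poor model. If it waits, it gives up personalization in the meantime. The same budget must also cover whatever her feedback teaches the system.

### 1.2 Related Work and Technical Comparison

Without privacy, *Lipschitz contextual bandits* admit regret $\tilde O(T^{(d+1)/(d+2)})$ for every sequence of contexts, and this exponent is optimal [4], [5].

*Private nonparametric bandits* have been studied under central and local privacy [6]–[8]. In these works each user appears once and her own action is not protected. For bandits without contexts, [9] compares joint privacy with privacy of the whole action sequence. For observed actions that depend on the context, the closest earlier result is the impossibility theorem of Shariff and Sheffet [2]. We know of no published minimax bound for the problem studied here.

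*Private mechanism design* with a known utility is a linear program [10]. Repeating one randomized answer to save privacy is the memoization of RAPPOR [11]. Our lower bounds show that a form of memoization can be forced, and they quantify what it costs a learner.

We borrow several *techniques*:

- Section 3 follows the epoch induction of [12], [13].
- Section 4 uses the Laplace and exponential mechanisms [14], [15], clipped user averages [16], and hierarchical partitions of contexts and items as in [1]. Its participation rule is related to amplification by subsampling [17], but participation is correlated with the displayed item.
- Section 5 uses the randomized-response decomposition [18], moment matching [19]–[21], and the posterior bound that underlies privacy auditing [22].

### 1.3 Contributions

All results concern pure DP with fixed $\varepsilon$, a trusted learner, i.i.d. contexts, and one visit per user per session.

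1) We determine the minimax regret up to logarithms in three cases (Theorem 1): when $n\le N^{1/(d+2)}$; when $n\le N^{3/d}$ and $\max\{d_c,d_i\}\ge2$; and for all $N,n$ when the item set is fixed and finite. One-time users can be served at the non-private rate, whereas frequent users raise the dimension by one.

2) We give a way for a user to contribute feedback at no privacy cost beyond that already allowed for her recommendation (Lemma 4 and Theorem 4).

3) We prove a rigidity inequality for repeated private recommendations (Lemma 7). It also implies that one late item can force linear regret for returning users (Theorem 7).

Section 2 states the model and the main theorem. Sections 3 and 4 give the algorithms, Section 5 gives the lower bounds, and Section 6 lists what remains open.

## 2 Problem Formulation

### 2.1 System Model

**Users.** There are $N$ users. Their contexts $x_1,\dots,x_N$ are drawn independently from an unknown law $P$ on $[0,1]^{d_c}$, where $d_c\ge1$, and they stay fixed. In each session $s=1,\dots,n$, users $1,\dots,N$ visit in order. The recommender sees $x_i$, displays an item $A_{i,s}$, and observes the reward $r_{i,s}(A_{i,s})\in[0,1]$. It knows $N$ and $n$.

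The *record* of user $i$ is $(x_i,r_{i,1},\dots,r_{i,n})$. Records are i.i.d. Given $x_i$, the reward functions $r_{i,s}$ are independent, and $\mathbb E[r_{i,s}(a)\mid x_i]=\mu(x_i,a)$ for an unknown $\mu$.

**Items.** The item space $\mathcal I$ is either $[0,1]^{d_i}$ with $d_i\ge1$, or a fixed finite set with at least two elements. In the finite case we put $d_i=0$ and place distinct items at distance one.

**Assumption 1** (*Lipschitz condition*). $|\mu(x,a)-\mu(x',a')|\le\|x-x'\|_\infty+\|a-a'\|_\infty$.

**Agents and TTP.** Users may be spread over several agents. As in [1], the TTP is fully trusted and each user trusts her own agent. In our algorithms the agents send sums of user statistics to the TTP, which broadcasts randomized results.

**Tree structure.** At level $j$, contexts are partitioned into $S_j$ dyadic *cells* and items into $K_j$ dyadic *clusters*, all of side $h_j=2^{-j}$. A cluster is represented by its center. In the finite case every item is its own cluster at every level.

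We write $T=Nn$, $d=d_c+d_i$, $\ell=2\ln(eT)$ and $\kappa=1-e^{-\varepsilon}$. Constants $C$ depend only on $\varepsilon,d_c,d_i$ and, in the finite case, on $|\mathcal I|$. Thus $S_jK_j\le Ch_j^{-d}$.

### 2.2 Adversary Model

The attacker sees the *transcript*, which consists of every displayed item and every broadcast. He may know all records except one.

**Definition 1.** A recommender is *private* if, for any two data sets that differ in one record, the probabilities of any event of the transcript differ by a factor of at most $e^\varepsilon$.

This is standard user-level DP, and it covers the user's own items. Our lower bounds use only the privacy of the displayed items.

### 2.3 Performance Analysis

A *policy* $\pi$ maps each context to a distribution over items. It is *$\varepsilon$-private* if $\pi(\cdot|x)\le e^\varepsilon\pi(\cdot|x')$ for all $x,x'$. Its value is $V(\pi)=\mathbb E_{x\sim P,\,a\sim\pi(\cdot|x)}\,\mu(x,a)$. Let $V^*$ be the supremum of $V$ over $\varepsilon$-private policies.

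**Lemma 1.** The supremum of the expected total reward over private recommenders that know the instance is $TV^*$.

*Proof:* Average Definition 1 over all rewards and over the other users' contexts. This shows that $x\mapsto\mathbb P(A_{i,s}\in\cdot\mid x_i=x)$ is an $\varepsilon$-private policy. Its value is the expected reward of visit $(i,s)$. Conversely, a recommender may draw one item from $\pi(\cdot|x_i)$ and repeat it. This is private and earns $TV(\pi)$. □

The *average regret* is
$$\bar R=V^*-\frac1T\sum_{i,s}\mathbb E\,r_{i,s}(A_{i,s}).$$
Let $\bar R^*$ be the infimum, over private recommenders, of the worst-case average regret.

**Theorem 1.** Let
$$\Psi=\min\left\{N^{-1/(d+2)},\ T^{-1/(d+3)},\ n^{-1/3}\right\}.$$
For all $N,n\ge1$ we have $\bar R^*\ge(\Psi+N^{-1/2})/(C\ell^3)$. The matching bound $\bar R^*\le C\ell^3(\Psi+N^{-1/2})$ holds in each of the following cases:

- (a) $n\le N^{1/(d+2)}$;
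- (b) $n\le N^{3/d}$ and $\max\{d_c,d_i\}\ge2$;
- (c) the item set is finite.

The proof is completed in Section 5.4. For $d_c\ge2$, the theorem gives the following cumulative regret up to logarithms.

| Visits per user | Minimax regret $T\bar R^*$ | Item space |
|---|---|---|
| $n\le N^{1/(d+2)}$ | $nN^{(d+1)/(d+2)}$ | finite or continuous |
| $N^{1/(d+2)}\le n\le N^{3/d}$ | $T^{(d+2)/(d+3)}$ | finite or continuous |
| $N^{3/d}\le n\le N^{3/2}$ | $Nn^{2/3}$ | finite |
| $n\ge N^{3/2}$ | $n\sqrt N$ | finite |

**Discretization.** Both algorithms fix a finest level $J$. Write $h=h_J$, $S=S_J$, $K=K_J$ and $D=\min\{S,K\}$. Let $\Pi$ be the polytope of $\varepsilon$-private policies that are constant on the $S$ cells and supported on the $K$ cluster centers. For $\pi\in\Pi$ and $\lambda\in[0,1]$, put
$$\bar\pi(a)=\frac1S\sum_c\pi(a|c),\qquad \pi^{[\lambda]}=(1-\lambda)\pi+\lambda\bar\pi .$$

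**Lemma 2.** (a) Some $\pi\in\Pi$ uses at most $D$ items and has $V(\pi)\ge V^*-2h$.

(b) For $\pi\in\Pi$, the policy $\pi^{[\lambda]}$ is $(\varepsilon-\kappa\lambda)$-private, and $V(\pi^{[\lambda]})\ge V(\pi)-\lambda$.

*Proof:* (a) Take any $\varepsilon$-private policy, round its items to centers, and average it over each cell under $P$. On a null cell use any one point. This preserves privacy and loses at most $2h$.

Now let $\pi$ maximize $V$ on $\Pi$. Multiply each nonzero column $\pi(a|\cdot)$ by a scalar $w_a\ge0$, subject to the $S$ equations $\sum_aw_a\pi(a|c)=1$. The result lies in $\Pi$, and its value is linear in $w$. An optimal vertex has at most $S$ nonzero coordinates.

(b) Let $v>0$ be the minimum of a nonzero column $a$. Since $\bar\pi(a)\ge v$, every ratio of two entries in that column of $\pi^{[\lambda]}$ is at most
$$\frac{(1-\lambda)e^\varepsilon v+\lambda\bar\pi(a)}{(1-\lambda)v+\lambda\bar\pi(a)}\le(1-\lambda)e^\varepsilon+\lambda\le e^{\varepsilon-\kappa\lambda}.$$
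The bound on the value holds because rewards lie in $[0,1]$. □

## 3 Proposed Algorithm

### 3.1 Algorithm Description

When visits are few, we personalize at the first visit and never revise. A small part of each user's budget is reserved for her first reward. Let $\Gamma=64e^{3\varepsilon}/\kappa$, and for $j\ge0$ set
$$\lambda_j=2^{-j},\qquad \eta_j=\kappa\lambda_j,\qquad \gamma_j=\Gamma\lambda_j/K,\qquad N_j=SK4^j .$$

**Algorithm 1: Serve-First.**

1. Let $\pi_0$ be uniform. Split the users into consecutive batches of sizes $N_0,N_1,\dots$, the last possibly incomplete.
2. Each user $i$ of batch $j$ draws $A_i\sim\pi_j^{[\lambda_j]}(\cdot|x_i)$ and receives $A_i$ in all sessions.
3. After the first visits of a complete batch $j$, the TTP broadcasts the following table, with independent noise in each entry:
$$Z_j(c,a)=\sum_{i\in\text{batch }j}\mathbb 1\{x_i\in c,\ A_i=a\}\,r_{i,1}(a)+\mathrm{Lap}(2/\eta_j).$$
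4. Set $\hat\theta_j(c,a)=Z_j(c,a)/\big(N_j\pi_j^{[\lambda_j]}(a|c)\big)$ and
$$\pi_{j+1}\in\arg\max_{\pi\in\Pi}\ \langle\pi,\hat\theta_j\rangle+\gamma_{j+1}\sum_a\ln\bar\pi(a).$$

The logarithmic term keeps every column nonzero, so all entries of $\pi_{j+1}$ are positive.

### 3.2 Differential Privacy

**Theorem 2.** Algorithm 1 is private.

*Proof:* Factor the density of the transcript in chronological order. The record of a user in batch $j$ enters two factors. The probability of her item changes by a factor of at most $e^{\varepsilon-\eta_j}$, by Lemma 2(b). Given the items, replacing her record moves the noiseless table by at most $2$ in $\ell_1$ norm. So the density of $Z_j$ changes by a factor of at most $e^{\eta_j}$. □

### 3.3 Regret Analysis

**Theorem 3.** If $h$ is within a factor of two of $N^{-1/(d+2)}$, then Algorithm 1 has $\bar R\le CN^{-1/(d+2)}$ for every $n$.

*Proof:* Let $\theta(c,a)=\mathbb E[\mathbb 1\{x\in c\}\mu(x,a)]$, so that $V(\pi)=\langle\pi,\theta\rangle$ on $\Pi$. Define
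$$\Delta(\pi)=\max_\Pi V-V(\pi),\qquad W_j(\pi)=\sum_a\frac{\bar\pi(a)}{\bar\pi_j(a)} .$$

*Estimation.* Condition on the earlier batches, fix $a$, and put $t=\eta_j/4$. Consider a sum of the entries $Z_j(c,a)$ over $c$ with arbitrary signs. Each user contributes a variable $X\in[-1,1]$ with $\mathbb EX^2\le e^\varepsilon\bar\pi_j(a)$, and $\ln\mathbb Ee^{t(X-\mathbb EX)}\le t^2\mathbb EX^2$. Each Laplace variable has moment generating function $4/3$ at $t$. Summing over the $2^S$ choices of signs gives
$$\mathbb E\exp\Big(t\sum_c|Z_j(c,a)-\mathbb EZ_j(c,a)|\Big)\le(8/3)^S\exp\big(t^2N_je^\varepsilon\bar\pi_j(a)\big).$$
So with probability at least $1-e^{-S}$, the sum of absolute deviations is at most $tN_je^\varepsilon\bar\pi_j(a)+2S/t$. Assume this for all $a$ and all complete batches. The assumption fails with probability at most $KNe^{-S}\le Ch$.

Every $\pi\in\Pi$ satisfies $\pi(a|c)/\pi_j^{[\lambda_j]}(a|c)\le e^{2\varepsilon}\bar\pi(a)/\bar\pi_j(a)$. Hence
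$$|\langle\pi,\hat\theta_j-\theta\rangle|\le\frac{e^{3\varepsilon}\eta_j}{4}+\frac{8e^{2\varepsilon}S}{\eta_jN_j}W_j(\pi)\le\frac{\Gamma\lambda_j+\gamma_jW_j(\pi)}{8}. \tag{1}$$

*Induction.* We claim that $\gamma_jW_j(\pi)\le2\Delta(\pi)+3\Gamma\lambda_j$ for all $\pi\in\Pi$. This holds for $j=0$ because $W_0=K$. If it holds for $j$, then the right side of (1) is at most $\Delta(\pi)/4+\Gamma\lambda_{j+1}$. First-order optimality of $\pi_{j+1}$ now gives
$$\gamma_{j+1}W_{j+1}(\pi)\le K\gamma_{j+1}+\langle\pi_{j+1}-\pi,\hat\theta_j\rangle\le3\Gamma\lambda_{j+1}+\tfrac54\Delta(\pi)-\tfrac34\Delta(\pi_{j+1}).$$
This proves the claim. Taking $\pi$ optimal also gives $\Delta(\pi_{j+1})\le4\Gamma\lambda_{j+1}$.

*Summation.* A user of batch $j$ is independent of $\pi_j$, so she earns $\mathbb EV(\pi_j^{[\lambda_j]})$ per visit. If $N\le SK$, the bound below is trivial. Otherwise $\sum_jN_j\lambda_j\le4\sqrt{SKN}$, where the sum is over the batches that are started. By Lemma 2,
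$$\bar R\le Ch+C\sqrt{SK/N}\le CN^{-1/(d+2)}.\qquad\square$$

## 4 Proposed Adaptive Algorithm

When visits are many, we explore for $m$ sessions before personalizing. The difficulty is to use the collected feedback privately. Reserving a budget $\eta$ from every user can cost order $\eta$ per visit. This allows only $\eta$ of order $h$, and the resulting noise is too large to exploit $m$ rewards per user. Instead, we let a user contribute only when the probability of her item lies strictly between its privacy limits.

### 4.1 Boxes and Slack

Let $\eta=\kappa h/2$. For $\nu\in\mathbb R_+^K$, put $\bar\nu=e^{\varepsilon-\eta}\nu$ and define
$$B(\nu)=\Big\{q:\ \nu\le q\le\bar\nu,\ \sum_aq_a=1\Big\},\qquad G_\nu(y)=\max_{q\in B(\nu)}\langle q,y\rangle .$$
A policy with all its rows in the *box* $B(\nu)$ is $(\varepsilon-\eta)$-private. The function $G_\nu$ is convex, monotone, positively homogeneous, and 1-Lipschitz in the maximum norm.

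Let $\mu(x)\in[0,1]^K$ be the vector of mean rewards at the centers, and let $F(\nu)=\mathbb EG_\nu(\mu(x))$. Let $\mathcal N$ be the set of vectors $\nu$ such that $B(\nu)\ne\emptyset$, at most $D$ entries are nonzero, and each nonzero entry equals $e^{-\eta k}$ for an integer $0\le k\le1+\ln(K/h)/\eta$.

**Lemma 3.** If $h\ge N^{-1/2}$, then $\ln|\mathcal N|\le CD\ell$ and $\max_{\mathcal N}F\ge V^*-4h$.

*Proof:* The first bound follows by counting. For the second, take $\pi$ from Lemma 2(a). Mix $\pi^{[h]}$ with the uniform distribution on its support, giving the latter weight $h$. The result is $(\varepsilon-2\eta)$-private, has value at least $V^*-4h$, and has all its nonzero entries at least $h/K$. Round each nonzero column minimum down to a power of $e^{-\eta}$ to obtain $\nu$. Every row then lies in $B(\nu)$. □

The *slack* of $q\in B(\nu)$ is the vector with entries $\sigma_a=\min\{q_a-\nu_a,\ \bar\nu_a-q_a\}$. It satisfies $\sigma\le q$, so $\|\sigma\|_1\le1$. The next lemma gives a distribution that can lose reward only in proportion to its slack.

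**Lemma 4.** For a nonempty box, $y\in\mathbb R^K$ and $\delta>0$, there is $q=q(y,\delta)\in B(\nu)$ whose slack $\sigma$ satisfies
$$G_\nu(y')-\langle q,y'\rangle\le6\delta\|\sigma\|_1\qquad\text{whenever }\|y'-y\|_\infty\le\delta .$$

*Proof:* Start at $\nu$ and raise coordinates toward $\bar\nu$, in decreasing order of $y$, until they sum to one. This gives $q^0\in B(\nu)$ and a threshold $y^\circ$ such that $q^0_a=\bar\nu_a$ if $y_a>y^\circ$, and $q^0_a=\nu_a$ if $y_a<y^\circ$.

Let $M=\{a:|y_a-y^\circ|\le2\delta\}$. Outside $M$ put $q=q^0$. On $M$ put $q_a=\nu_a+t(\bar\nu_a-\nu_a)$, with $t\in[0,1]$ chosen so that $q$ sums to one. Then
$$\|\sigma\|_1=\min\{t,1-t\}\sum_{a\in M}(\bar\nu_a-\nu_a).$$

Let $q^*$ attain $G_\nu(y')$. We claim that $q^*=q^0$ outside $M$. Suppose that $y_a>y^\circ+2\delta$ and $q^*_a<\bar\nu_a$. Then some $a'$ has $q^*_{a'}>q^0_{a'}$, which forces $y_{a'}\le y^\circ$ and hence $y'_{a'}<y'_a$. Moving mass from $a'$ to $a$ improves $q^*$, a contradiction. The case $y_a<y^\circ-2\delta$ is symmetric.

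So $q^*$ and $q$ have the same total mass on $M$. Comparing both with $\nu$ on $M$, or both with $\bar\nu$, gives $\|q^*-q\|_1\le2\|\sigma\|_1$. Finally, $|y'_a-y^\circ|\le3\delta$ on $M$, and therefore
$$\langle q^*-q,y'\rangle=\sum_{a\in M}(q^*_a-q_a)(y'_a-y^\circ)\le6\delta\|\sigma\|_1.\qquad\square$$

### 4.2 Algorithm Description

For $0\le j<J$, set
$$N_j=\Big\lfloor\frac{Nh}{2h_j}\Big\rfloor,\qquad \omega_j=3h_j+\sqrt{\ell/m},\qquad k_j=64\ell^2\Big(1+\frac1{mh_j^2}\Big).$$
Fix disjoint public groups consisting of $N'=\lceil N/2\rceil$ *selectors* and, for each $j<J$, $N_j$ *teachers of level $j$*. This is possible because $\sum_jN_j\le N/2$.

**Algorithm 2: Wait-and-Teach.** Phases 2–4 are computed at the end of session $m$.

*Phase 1: Exploration.* In the first $m$ sessions, all displayed items are independent of the data.

- If $m\ge K$, selector $i$ tries each center $\lfloor m/K\rfloor$ times. Let $Y_i\in[0,1]^K$ be her vector of mean rewards.
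- If $m<K$, she tries a uniformly random set of $m$ centers. Let $Y_i(a)$ be $K/m$ times her reward if $a$ was tried, and zero otherwise.
- A teacher $i$ of level $j$ receives $m$ times the center $a_i$ of a uniformly random cluster of level $j+1$. Let $\bar r_i$ be her mean reward.

All other visits in these sessions show a fixed item.

*Phase 2: Box selection.* Let $\beta=\max\{1,K/m\}$, and sum over the cells of level $J$ to form
$$U(\nu)=\frac1{N'}\sum_cG_\nu\Big(\sum_{\text{selectors }i:\ x_i\in c}Y_i\Big).$$
The TTP broadcasts $\nu\in\mathcal N$, drawn with probability proportional to $\exp(\eta N'U(\nu)/(2\beta))$.

*Phase 3: Refinement.* Each cell $c$ is either *open* or *closed*, and it carries a distribution $q_c\in B(\nu)$ and a vector $\sigma_c$.

- An open cell of level $j$ has an estimate $y_c:\mathcal I\to\mathbb R$ that is constant on clusters of level $j$. It uses $q_c=q(y_c,3h_j)$ from Lemma 4, and $\sigma_c$ is the slack of $q_c$.
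- A closed cell inherits its parent's distribution and has $\sigma_c=0$.

The root is open, with estimate zero. For $j=0,\dots,J-1$, do the following.

1. Each teacher of level $j$, lying in a cell $c$ of level $j$, draws her final item $A_i\sim q_c$. She then *participates* with probability $\sigma_c(A_i)/(2q_c(A_i))$. Participation is secret.
2. The level has a table with a count and a sum for each pair of a cell and a cluster of level $j+1$. A participant uses the pair that contains $(x_i,a_i)$. She adds $1$ to its count. She adds $(\bar r_i-y_c(a_i))/\omega_j$, clipped to $[-1,1]$, to its sum.
3. The TTP adds independent $\mathrm{Lap}(2)$ noise to every count and every sum, and broadcasts the table.
4. A child $c'$ of $c$ is open if $c$ is open and all noisy counts of $c'$ are at least $k_j$. In that case, on each cluster of level $j+1$, set
$$y_{c'}=y_c+\omega_j\cdot\frac{\text{noisy sum}}{\text{noisy count}}.$$

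*Phase 4: Recommendation.* Every user who is not a teacher draws $A_i\sim q_c$, where $c$ is her cell of level $J$. Each user receives $A_i$ in all remaining sessions.

### 4.3 Privacy and Regret Bound Analysis

We use the following property of the exponential mechanism [15]. Suppose one record changes a score $U$ by at most $\Delta_U$. Then sampling from $\mathcal N$ with weights $\exp(\eta U/(2\Delta_U))$ is $\eta$-DP. With probability at least $1-e^{-\ell}$, the sampled score is within $2\Delta_U(\ln|\mathcal N|+\ell)/\eta$ of the maximum.

**Theorem 4.** Algorithm 2 is private.

*Proof:* Condition on the exploration items. Adding one selector raises $N'U(\nu)$ by an amount in $[0,\beta]$, so Phase 2 is $\eta$-DP. A user who is not a teacher affects only one other factor of the transcript density, namely the probability of her final item $a$. That probability lies in $[\nu_a,\bar\nu_a]$, so her total privacy loss is at most $\varepsilon$.

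Now let $i$ be a teacher of level $j$. Give the attacker the participation bits of all other users as well. Only the joint factor for her final item $a$ and the table $Z$ of level $j$ depends on her record.

Let $f_0(Z)$ be the density of the table without her contribution. It does not depend on her record. Her contribution has $\ell_1$ norm at most $2$, so the density with it is $Lf_0(Z)$ for some $L\in[e^{-1},e]$. Summing over her secret bit, the joint factor equals
$$f_0(Z)\Big[q_c(a)+\tfrac12\sigma_c(a)(L-1)\Big].$$
Since $|L-1|\le2$, the bracket lies in $[\nu_a,\bar\nu_a]$ for every record. The ratio between two records is therefore at most $e^{\varepsilon-\eta}$. □

For the regret analysis, assume that $h\le1/2$ and
$$N\ge h^{-d},\qquad N\ge h^{-\min\{d_c,d_i\}-2},\qquad Nm\ge h^{-d-2}. \tag{2}$$
These conditions imply $SK\le CN$, $D\le Ch^2N$ and $SK/m\le Ch^2N$. Below we exclude at most $CN$ events, each of probability at most $2e^{-\ell}$. Their total probability is at most $Ch$.

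**Lemma 5.** Under (2), the selected box satisfies $\mathbb EF(\nu)\ge V^*-Ch\ell$.

*Proof:* Condition on the contexts, and let cell $c$ contain $n_c$ selectors. Each coordinate of $\sum_{i:x_i\in c}(Y_i-\mu(x_i))$ is a sum of independent centered terms of size at most $2K/m$, with total variance at most $2n_cK/m$. Bernstein's inequality bounds it by $C(\sqrt{n_cK\ell/m}+K\ell/m)$.

Since $G_\nu$ is Lipschitz, replacing every $Y_i$ by $\mu(x_i)$ changes $U$, uniformly in $\nu$, by at most
$$C\Big(\sqrt{\frac{SK\ell}{Nm}}+\frac{SK\ell}{Nm}\Big)\le Ch\ell .$$
By homogeneity and Assumption 1, the resulting score is within $h$ of $\frac1{N'}\sum_iG_\nu(\mu(x_i))$. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-\ell}$ this average is within $C\sqrt{D\ell/N}\le Ch\ell$ of $F(\nu)$ for all $\nu\in\mathcal N$.

The exponential mechanism loses at most $C\beta D\ell/(hN)$. This is at most $Ch\ell$, because $\beta D\le D+SK/m$. Now apply Lemma 3. □

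Let $\pi_j$ be the policy that uses $q_c$ on each cell $c$ of level $j$.

**Lemma 6.** Under (2), with probability at least $1-Ch$,
$$F(\nu)-V(\pi_j)\le18h_j+Ch\ell^3\qquad\text{for all }0\le j\le J .$$

*Proof:* The teachers of level $j$ are independent of $\nu$ and of the earlier tables. Given their contexts, their participation is independent of their rewards. Given $\nu$ and the earlier tables, each true count of a child $c'$ of $c$ is binomial with mean
$$\frac{N_jP(c')\|\sigma_c\|_1}{2K_{j+1}}. \tag{3}$$
By the Laplace, Hoeffding and Chernoff tail bounds, we may assume all of the following.

- Every noise variable is at most $2\ell$ in absolute value.
- Every $\bar r_i$ is within $\sqrt{\ell/m}$ of $\mu(x_i,a_i)$.
- In an entry with true count $k\ge1$, the average of the $km$ rewards is within $\sqrt{\ell/(km)}$ of the average of their means.
- Every count whose mean is at least $4k_j$ is at least $2k_j$.

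*Open cells.* We show by induction that an open cell $c$ of level $j$ satisfies $|y_c(a)-\mu(x,a)|\le3h_j$ for all $x\in c$ and $a\in\mathcal I$. This holds at the root. If it holds at $c$, then no contribution from $c$ is clipped.

Consider an entry of an open child. Its true count is at least $k_j-2\ell\ge k_j/2$, and noise changes the ratio of its sum to its count by at most $4\ell/k_j$. So the new estimate differs from the participants' average mean reward by at most
$$\frac{4\ell\omega_j}{k_j}+\sqrt{\frac{2\ell}{k_jm}}\le\frac{h_j}4+\frac{h_j}4=h_{j+1}.$$
Assumption 1 adds at most $2h_{j+1}$, which completes the induction. By Lemma 4,
$$G_\nu(\mu(x))-\langle q_c,\mu(x)\rangle\le18h_j\|\sigma_c\|_1\qquad\text{for all }x\in c. \tag{4}$$

*Closed cells.* Let $c'$ be a closed child of an open cell $c$ of level $j$. One of its true counts is below $k_j+2\ell\le2k_j$, so the mean (3) is below $4k_j$. Thus
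$$P(c')\|\sigma_c\|_1\le 8K_{j+1}k_j/N_j .$$
This child and all its descendants keep $q_c$. We use (4) and the bound $N_j\ge Nh/(4h_j)$. The total loss on all such children is at most
$$\frac{144\,h_jS_{j+1}K_{j+1}k_j}{N_j}\le C\ell^2\Big(\frac{h_j^{2-d}}{Nh}+\frac{h_j^{-d}}{Nmh}\Big)\le Ch\ell^2,$$
where the last step uses $h\le h_j\le1$ and (2). Sum this over the $J\le\ell$ levels, and add (4) for the cells that are still open. □

**Theorem 5.** Under (2), Algorithm 2 has $\bar R\le m/n+Ch\ell^3$.

*Proof:* Exploration costs at most $m/n$. Afterwards, a teacher of level $j$ earns $\mathbb EV(\pi_j)$ per visit, and a user who belongs to no group earns $\mathbb EV(\pi_J)$.

A selector influences $\pi_J$ only through the $\eta$-DP choice of $\nu$. The law of $\pi_J$ given her context is therefore at least $e^{-\eta}$ times its marginal law. So she earns at least $\mathbb EV(\pi_J)-\eta$.

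Now apply Lemmas 5 and 6, together with $\sum_j(N_j/N)h_j\le Jh/2$. □

**Remark 1.** Slack plays two roles. It is the privacy budget available for teaching, and by Lemma 4 it bounds what further teaching could gain. A cell with little slack attracts few participants, but it also loses little by staying unrefined.

For finitely many items and very frequent visits, each user's own feedback is enough to rank the items.

**Theorem 6.** If $\mathcal I$ is finite, then $\bar R^*\le C\ell\,(n^{-1/3}+N^{-1/2})$.

*Proof:* Let $h$ be the smallest power of $1/2$ that is at least $\max\{n^{-1/3},N^{-1/2}\}$, and let $m=K\lceil h^{-2}\rceil$. Then $m/n\le Ch$, and we may assume $m<n$.

Make every user a selector, and choose $\nu$ using the score $U(\nu)=\frac1N\sum_iG_\nu(Y_i)$, which has sensitivity $1/N$. Draw the final item of user $i$ from a maximizer of $\langle q,Y_i\rangle$ over $B(\nu)$. Her privacy loss is at most $\eta+(\varepsilon-\eta)$.

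We have $\mathbb E\|Y_i-\mu(x_i)\|_\infty\le Kh$, so the average reward after exploration is at least $\mathbb EU(\nu)-Kh$. The exponential mechanism and Jensen's inequality give
$$\mathbb EU(\nu)\ge\max_{\mathcal N}F-\frac{C\ell}{hN}-e^{-\ell}.$$
Lemma 3 finishes the proof. □

## 5 Lower Bounds

Put
$$p=\frac{e^\varepsilon}{1+e^\varepsilon},\qquad b=2p-1,\qquad \Lambda=\frac{e^\varepsilon}{b}.$$

### 5.1 Rigidity of Repeated Recommendations

Fix a private recommender, an instance and a user $i$. Let $\mathbb P_x$ be the law of the transcript when $x_i=x$. Given functions $0\le\psi\le\phi\le1$ on $\mathcal I$ and two contexts $u,v$, define
$$f_s(x)=\mathbb E_x\phi(A_{i,s}),\qquad g_s(x)=\mathbb E_x\psi(A_{i,s}),\qquad \rho_s=b-f_s(u)+f_s(v).$$
The number $\rho_s$ measures how far session $s$ falls short of separating $u$ from $v$ as much as privacy allows.

**Lemma 7.** For all sessions $s,t$ and contexts $x,x'$, we have $\rho_s\ge0$ and
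$$\mathbb E_x|\phi(A_{i,s})-\phi(A_{i,t})|\le\Lambda(\rho_s+\rho_t), \tag{5}$$
$$f_s(x)\le p+\Lambda\rho_s, \tag{6}$$
$$g_t(x)-g_t(x')\le pf_t(x)-(1-p)f_t(x'). \tag{7}$$

*Proof:* By privacy,
$$Q^1=\frac{p\,\mathbb P_u-(1-p)\mathbb P_v}{b},\qquad Q^0=\frac{p\,\mathbb P_v-(1-p)\mathbb P_u}{b}$$
are probability measures. Write $\phi_s=\phi(A_{i,s})$. Direct substitution gives
$$\mathbb E_{Q^1}(1-\phi_s)+\mathbb E_{Q^0}\phi_s=\rho_s/b,\qquad \mathbb P_x\le e^\varepsilon\mathbb P_v=pQ^1+e^\varepsilon pQ^0 .$$
These imply $\rho_s\ge0$ and (6). For (5), bound $|\phi_s-\phi_t|$ by $(1-\phi_s)+(1-\phi_t)$ under $Q^1$, and by $\phi_s+\phi_t$ under $Q^0$. For (7), add the two privacy inequalities
$$(1-p)g_t(x)\le p\,g_t(x'),\qquad (1-p)(f_t-g_t)(x')\le p\,(f_t-g_t)(x).\qquad\square$$

Inequality (5) holds for every context $x$. Serving two contexts with strong, known and opposite tastes therefore prevents revision for all other contexts as well.

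Below we take $u=(0,\dots,0)$ and $v=(\frac14,\dots,\frac14)$, and we set
$$\mu(u,a)=\tfrac12+\tfrac18\phi(a),\qquad \mu(v,a)=\tfrac12-\tfrac18\phi(a). \tag{8}$$
All rewards are Bernoulli. We specify $\mu$ only on finitely many contexts. A Lipschitz extension, clipped to $[0,1]$, defines it elsewhere.

### 5.2 Increasing Item Sets

**Theorem 7.** Let $n$ be even, and let there be three items, one of which is available only after session $n/2$. For every private recommender there is an instance on which it earns at least $T/C$ less than some private recommender that knows the instance.

*Proof:* Call the items $0,1,2$, where item $2$ is the late one. Let $\phi=\mathbb 1_{\{1,2\}}$, $\psi=\mathbb 1_{\{2\}}$ and $h=1/(16\Lambda)$. Give probability $1/4$ to each of $u$, $v$, $(\frac12,\dots,\frac12)$ and $(1,\dots,1)$. Name the last two contexts $c_+$ and $c_-$ in a uniformly random order. Use (8), and put $\mu(c_\pm,a)=\frac12\pm h\psi(a)$.

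An informed recommender draws one bit per user. The bit equals one with probability $p$ at $u$ and $c_+$, and with probability $1-p$ elsewhere. On zero it always shows item $0$. On one it shows item $1$ and later item $2$. This is private.

Consider sessions $s\le n/2$ and $t=s+n/2$ of one user. Over these two visits, the learner falls short by
$$\frac{\rho_s+\rho_t}{32}+\frac h4\big(b-g_t(c_+)+g_t(c_-)\big).$$
By (7) and (5),
$$g_t(c_+)-g_t(c_-)\le pf_s(c_+)-(1-p)f_s(c_-)+\Lambda(\rho_s+\rho_t).$$
The function $f_s$ does not depend on the random order. By (6), the mean of the right side is at most $bp+2\Lambda\,\mathbb E(\rho_s+\rho_t)$. The mean shortfall is thus at least $hb(1-p)/4$ for each of the $T/2$ pairs of visits. □

### 5.3 Fixed Item Sets

We now hide one useful item among many, so that it cannot be found before the recommendations become rigid. Its low moments will be the same as those of a useless item. Write $\xi^+$ and $\xi^-$ for the positive and negative parts of $\xi$.

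**Lemma 8.** For $\zeta\in(0,1)$ and an integer $L\ge1$, there are laws $H_0$ on $[-1,0]$ and $H_1$ on $[-1,1]$ with the same first $L$ moments, such that
$$\alpha:=\mathbb E_{H_1}\xi^+=\frac{\zeta}{48L^2},\qquad \alpha\le\mathbb E_{H_1}\xi^-\le(1+\zeta)\alpha .$$

*Proof:* Let $\tau=\zeta/(16L^2)$. The increasing affine map from $[-1,-\tau]$ onto $[-1,1]$ sends $\tau$ to a point of $(1,1+8\tau]$. Let $y_0,\dots,y_L\in[-1,-\tau]$ be the preimages of the extremal points of the Chebyshev polynomial $T_L$. Let $w_k$ be the Lagrange weights at $\tau$, so that $\sum_kw_kQ(y_k)=Q(\tau)$ whenever $\deg Q\le L$.

The weights sum to one and alternate in sign, as do the extremal values of $T_L$. Hence
$$\sum_k|w_k|\le T_L(1+8\tau)\le\cosh(4L\sqr\tau)\le1+\zeta .$$
It follows that $1\le\sum_kw_k^+\le1+\zeta/2$ and $\sum_kw_k^-\le\zeta/2$.

Let $H_1$ put mass $1/3$ at $\tau$ and mass $\tau w_k^+/(3|y_k|)$ at each $y_k$. Let $H_0$ put mass $\tau w_k^-/(3|y_k|)$ at each $y_k$. Both totals are below one, and we put the remaining mass at zero. For $1\le r\le L$, the $r$-th moments differ by
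$$\frac\tau3\Big(\tau^{r-1}-\sum_kw_ky_k^{r-1}\Big)=0 .$$
Finally, $\mathbb E_{H_1}\xi^+=\tau/3$ and $\mathbb E_{H_1}\xi^-=(\tau/3)\sum_kw_k^+$. □

**Hard instances.** Fix $\zeta=b(1-p)/(600\Lambda)$, and let $h\le\zeta$ be such that $1/(4h)$ is an integer. In this section $S=(4h)^{-d_c}$ and $K=(4h)^{-d_i}$.

The *grid contexts* are the centers of the $S$ cubes of side $2h$ that tile $[\frac12,1]^{d_c}$. Each has probability $1/(2S)$. The contexts $u$ and $v$ have probability $1/4$ each.

If $d_i\ge1$, let $a_1,\dots,a_K$ be the centers of the corresponding tiling of $[\frac12,1]^{d_i}$, and put
$$\phi(a)=\min\{1,2\|a\|_\infty\},\qquad \psi_j(a)=\big(1-\|a-a_j\|_\infty/h\big)^+ .$$
Take $H_0,H_1$ from Lemma 8 with $L=\lceil\log_2S\rceil$.

If $d_i=0$, then $K=1$. Let $\phi=\psi_1$ be the indicator of one item $a_1$, and let $H_0=H_1$ be uniform on $\{-1,1\}$, so that $\alpha=1/2$.

In both cases some item $a_0$ has $\phi(a_0)=0$. Use (8) at $u$ and $v$, and at each grid context put
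$$\mu(c,a)=\tfrac12+h\sum_j\xi_{c,j}\psi_j(a).$$
This satisfies Assumption 1 whenever all $|\xi_{c,j}|\le1$.

Draw $j^*$ uniformly from $\{1,\dots,K\}$. Given $j^*$, draw the coefficients independently in one of two ways.

- Under the *prior*, $\xi_{c,j^*}\sim H_1$ and all other coefficients follow $H_0$.
- Under the *null*, all coefficients follow $H_0$.

Write $\xi_c=\xi_{c,j^*}$ and $\psi=\psi_{j^*}$. Let $\mathbb E$ denote expectation under the prior, and let $\operatorname{avg}$ denote the average over grid contexts. Set
$$m=\lceil hn/\zeta\rceil\le n,\qquad n_0=\Big\lceil\frac{e^\varepsilon Nm}{SK\zeta}+m\ln\frac S\zeta\Big\rceil .$$

**Lemma 9.** Suppose that $4n_0h^2\le\zeta^2$. Fix a user $i$ and a session $s\le m$, and let $\bar f_s$ be the null expectation of $\operatorname{avg}f_s(c)$. For every function $w\ge0$ with $\mathbb E_{H_1}w=1$,
$$\big|\,\mathbb E\operatorname{avg}\,w(\xi_c)f_s(c)-\bar f_s\,\big|\le8\zeta .$$

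*Proof: Step 1: exploration cannot be concentrated on few contexts.* Let $M_{k,j}\le m$ count the first $m$ visits of user $k$ at which the displayed item has $\psi_j>0$. Put
$$M_j=\sum_kM_{k,j},\qquad n_{c,j}=\sum_k\mathbb 1\{x_k=c\}M_{k,j}.$$
Fix the instance. By privacy and Bayes' rule, given the transcript and the other contexts, the event $x_k=c$ has probability at most $e^\varepsilon/(2S)$. Reveal the contexts one at a time and use $e^y-1\le2y$ on $[0,1]$. This gives
$$\mathbb E\big[e^{n_{c,j}/m}\mid\text{instance, transcript}\big]\le\exp\Big(\frac{e^\varepsilon M_j}{Sm}\Big).$$
So for each $j$, with probability at least $1-\zeta$, all $c$ satisfy $n_{c,j}\le e^\varepsilon M_j/S+m\ln(S/\zeta)$.

Under the null, $j^*$ is independent of the run, and $\sum_jM_j\le Nm$. Hence $M_{j^*}\le Nm/(K\zeta)$ with probability at least $1-\zeta$. The *overflow* event $\max_cn_{c,j^*}>n_0$ thus has null probability at most $2\zeta$. Its conditional probability given $x_i=c$, averaged over the grid, is at most $4\zeta$.

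*Step 2: short reward sequences are nearly indistinguishable.* Give each grid context $c$ a tape of bits that are independent $\mathrm{Bernoulli}(\frac12+h\xi_c)$ given $\xi_c$. A visit at $c$ to an item $a$ with $\psi(a)>0$ reads the next bit with probability $\psi(a)$, and otherwise tosses a fair coin. This produces the correct law of observations.

Given $\xi$, the first $n_0$ bits, written as signs $\chi_k$, have density $\prod_k(1+2h\xi\chi_k)$ with respect to the uniform law. Consider two mixing laws for $\xi$ on $[-1,1]$ whose first $L'\ge0$ moments agree. By Parseval's identity, the total variation distance between the two mixtures is at most
$$\Big(\sum_{r>L'}\binom{n_0}{r}(2h)^{2r}\Big)^{1/2}\le2\zeta^{L'+1}. \tag{9}$$

*Step 3: coupling.* Fix $c$. The quantity $\mathbb E\,w(\xi_c)f_s(c)$ is the mean of $\phi(A_{i,s})$ in the experiment where $x_i=c$, the coefficient $\xi_c$ has law $wH_1$, and everything else follows the prior.

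Couple this experiment with the null experiment in which $x_i=c$, sharing everything except the coefficients of $j^*$ and their tapes. By (9), the first $n_0$ bits of all tapes can be made equal except with probability $2\zeta+2S\zeta^{\lceil\log_2S\rceil+1}\le4\zeta$. If they are equal and the null run does not overflow, the two runs agree through session $m$. Average over $c$ and use Step 1. □

**Theorem 8.** For all $N,n\ge1$, we have $\bar R^*\ge\Psi/(C\ell^3)$.

*Proof: Choice of scale.* Take an admissible $h$ within a factor of two of $c_0\Psi/\ell^{1/3}$, where $c_0$ is a small constant. With $C$ independent of $c_0$,
$$4n_0h^2\le C\big(Nh^{d+2}+Th^{d+3}+(h^2+nh^3)\ln(1/h)\big).$$
The right side tends to zero with $c_0$, uniformly in $N$ and $n$. Fix $c_0$ so that $4n_0h^2\le\zeta^2$ and $S^{-1/2}\le\zeta\alpha$. The second condition can be met because $\alpha\ge\zeta/(48\lceil\log_2S\rceil^2)$. We then have $h\alpha\ge\Psi/(C\ell^3)$.

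*Regret of one visit.* Consider the policy that shows $a_{j^*}$ with probability $p$ at $u$ and at grid contexts with $\xi_c>0$, and with probability $1-p$ elsewhere. Otherwise it shows $a_0$. This policy is $\varepsilon$-private. The coefficients with $j\ne j^*$ are nonpositive, so they cannot help the learner. The prior expected regret of visit $(i,t)$ is therefore at least
$$\frac{\mathbb E\rho_t}{32}+\frac h2\Big((b-\zeta)\alpha-\mathbb E\operatorname{avg}\,\xi_cg_t(c)\Big). \tag{10}$$

We may assume that the prior average regret is at most $h/2$, since otherwise we are done. The second term of (10) is at least $-h/2$. Hence the mean of $\mathbb E\rho_t$ over all users and sessions is at most $32h\le32\zeta$. Since $\rho\ge0$, its mean over all users and the first $m$ sessions is at most $32hn/m\le32\zeta$.

*Gain from the hidden item.* Let $z=\max_c\,(g_t(c)-pf_t(c))$, which lies in $[-1,1]$. By (7), every grid context satisfies
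$$(1-p)f_t(c)+z\le g_t(c)\le pf_t(c)+z .$$
Therefore
$$\operatorname{avg}\,\xi_cg_t(c)\le p\operatorname{avg}\,\xi_c^+f_t(c)-(1-p)\operatorname{avg}\,\xi_c^-f_t(c)+|\operatorname{avg}\,\xi_c| . \tag{11}$$
The last term has expectation at most $\zeta\alpha+S^{-1/2}\le2\zeta\alpha$.

Now fix any $s\le m$ and replace $f_t$ by $f_s$ in (11). By (5), the expected error is at most
$$\mathbb E\big[\operatorname{avg}|\xi_c|\cdot\min\{1,\Lambda(\rho_s+\rho_t)\}\big]\le3\alpha\Lambda\,\mathbb E(\rho_s+\rho_t)+\zeta\alpha .$$
Here we used that $\operatorname{avg}|\xi_c|$ has mean at most $3\alpha$ and standard deviation at most $S^{-1/2}$.

Apply Lemma 9 with $w$ proportional to $\xi^+$, and then with $w$ proportional to $\xi^-$. This gives
$$\mathbb E\big[p\operatorname{avg}\,\xi_c^+f_s(c)-(1-p)\operatorname{avg}\,\xi_c^-f_s(c)\big]\le b\alpha\bar f_s+16\zeta\alpha .$$
Lemma 9 with $w=1$, together with (6), gives $\bar f_s\le p+\Lambda\mathbb E\rho_s+8\zeta$. Combining these bounds,
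$$\mathbb E\operatorname{avg}\,\xi_cg_t(c)\le\alpha\big(bp+27\zeta+4\Lambda\,\mathbb E(\rho_s+\rho_t)\big).$$

Average over all users, all $t$ and all $s\le m$, and substitute into (10). The prior average regret is at least
$$\frac{h\alpha}2\big(b(1-p)-(28+256\Lambda)\zeta\big)\ge\frac{h\alpha\,b(1-p)}4 .\qquad\square$$

**Remark 2.** For finite item sets, Step 1 of Lemma 9 needs no privacy, because $n_{c,1}\le m\sum_k\mathbb 1\{x_k=c\}$. Theorem 8 then holds even if the only requirement is that each user's own $n$ items be private in her own record. The extra dimension therefore persists when the learner may use other users' feedback without restriction.

### 5.4 Few Users, and Proof of the Main Theorem

**Theorem 9.** For all $N,n\ge1$, we have $\bar R^*\ge N^{-1/2}/C$.

*Proof:* Use only the contexts $u$ and $v$, with (8) and with $\phi$ as in Section 5.3. Consider the two laws $P^\pm(u)=1-p\pm\delta$. Choose $\delta=N^{-1/2}/C$ so small that the laws of $N$ contexts are within total variation distance $1/4$.

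Privacy gives $(1-p)f_s(u)\le pf_s(v)$. So a visit under $P^\pm$ earns at most
$$\tfrac12\pm\tfrac\delta8\big(f_s^\pm(u)+f_s^\pm(v)\big).$$
Under $P^+$, randomized response between $a_0$ and an item with $\phi=1$ earns $\frac12+\frac\delta8$. Under $P^-$, always showing $a_0$ earns $\frac12$. Since $|f_s^+(x)-f_s^-(x)|\le1/4$, the two regrets sum to at least $\delta/16$ at every visit. □

*Proof of Theorem 1:* The lower bound follows from Theorems 8 and 9.

If $n\le N^{1/(d+2)}$, then $\Psi=N^{-1/(d+2)}$, and Theorems 2 and 3 give the upper bound.

If $N^{1/(d+2)}<n\le N^{3/d}$, then
$$\Psi=T^{-1/(d+3)}\ge\max\{1/n,\ N^{-1/d}\}.$$
Let $h$ be the smallest power of $1/2$ that is at least $\max\{\Psi,N^{-1/2}\}$, and let $m=\lceil hn\rceil$. The claim is trivial if $h=1$, so assume $h\le1/2$. The first and third conditions of (2) hold because $h\ge\Psi$. The second holds in case (b) because $\min\{d_c,d_i\}+2\le d$, and in case (c) because $h\ge N^{-1/2}$. Since $m/n\le2h$, Theorems 4 and 5 give the upper bound.

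If $n>N^{3/d}$ and $\mathcal I$ is finite, then $\Psi=n^{-1/3}$, and Theorem 6 applies. □

## 6 Conclusion

Hiding a user's context from someone who sees her recommendation is compatible with learning, provided the benchmark obeys the same privacy constraint. For one-time users the regret has the non-private exponent. For returning users the optimal rate is slower, because personalization already revealed cannot be freely revised. A late item can make learning impossible against an informed private benchmark.

Several questions remain open. For continuous items, we have not determined the rate when $n>N^{3/d}$, or when $d_c=d_i=1$ and $n>N^{1/4}$. The logarithmic factors and the dependence on $\varepsilon$ are not optimized. Direct enumeration in Phase 2 of Algorithm 2 takes time exponential in $D$. We also do not treat approximate DP, the removal of the TTP, or the privacy of agents' item repositories considered in [1].
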